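# Chasing Convex Sets in the Riemannian Metric of a Self-Concordant Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Let an $n$-dimensional convex domain without straight lines carry the Riemannian metric of a $\nu$-self-concordant barrier. Convex target sets are revealed one at a time and must be visited in this order. We give a deterministic rule whose trajectory is at most $2n(1+\sqrt\nu)^2$ times longer than the shortest route chosen with hindsight. For deterministic rules and the worst barrier, the order $n\nu$ is exact for all $n\ge3$ and $\nu\ge4$. If it is enough that a Dikin ellipsoid of fixed radius meets each target, the dimension disappears: a short-step Newton method needs $O(\nu)$ steps per unit length of the shortest route, whatever the number of targets. This order is optimal, even for randomized methods, on the cone of positive definite matrices.

**Keywords** Riemannian geometry · Interior-point methods · Self-concordant barriers · Warm start · Convex body chasing · Steiner point

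**Mathematics Subject Classification** 52A41 · 53C22 · 68W27 · 90C25 · 90C51

## 1 Introduction

Interior-point methods are often applied to a stream of related problems, each of which has to be solved before the next is known. We model this as follows. Let $Q$ be an open convex set without straight lines in an $n$-dimensional space $E$. Let $f$ be a $\nu$-self-concordant barrier for $\operatorname{cl}Q$, and let $x_0\in Q$. A *target* is a nonempty convex subset of $Q$ which is closed in $Q$. We are shown targets $S_1,\dots,S_T$ one after another, and must find a point in each. Here are three instances.

- *Changing constraints:* $S_t=\{x\in Q: A_tx=b_t\}$.
- *Changing objectives:* $S_t=\{x\in Q:\langle c_t,x\rangle\le v_t\}$.
- *Conic problems with changing data:* $Q$ is the interior of the product of a cone and its dual, and $S_t$ consists of the strictly feasible primal-dual pairs of the $t$-th problem with duality gap at most $\epsilon_t$.

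The local norms $\|h\|_x=\langle f''(x)h,h\rangle^{1/2}$ define the length of a curve in $Q$, the Riemannian distance $\sigma(x,y)$, and the Dikin ellipsoids $W_r(x)=\{y:\|y-x\|_x\le r\}$. Nesterov and Todd [18] showed that $\sigma$ bounds from below, up to a constant factor, the number of iterations of any short-step method.

Nesterov and Nemirovski [17] compared this bound with the primal central path for a *single* target, an affine subspace or a half-space $S$. If $Q$ is bounded and $x_0$ minimizes $f$, the path has length $O(\nu^{1/4})(\sigma(x_0,S)+\ln\nu)$, unless $S$ meets a Dikin ellipsoid of constant radius at $x_0$. In that case the problem is trivial. We make the same comparison for a sequence of targets.

**Definition 1.1** A *route* is a sequence $a_0=x_0$, $a_1\in S_1,\dots,a_T\in S_T$. We put
$$L^*=\inf\sum_{t=1}^T\sigma(a_{t-1},a_t),$$
the infimum being over all routes.

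An *online rule* chooses $x_t\in S_t$ knowing only $f$, $x_0$ and $S_1,\dots,S_t$. Its *length* is $L=\sum_t\sigma(x_{t-1},x_t)$.

An *online short-step method with tolerance* $r\in(0,\frac12]$ starts at $x_0$ and makes steps $x\mapsto x_+\in W_{1/2}(x)$. It may declare $S_t$ *served*, and receive $S_{t+1}$, when $W_r(x)\cap S_t\ne\emptyset$. We denote by $N$ its total number of steps.

In both models the benchmark $L^*$ refers to exact visits.

**(Q)** *Can $L/L^*$ and $N/L^*$ be bounded independently of the targets and of their number? If so, what are the best bounds?*

Solving every problem from scratch clearly gives no such bound. Neither does following a shortest geodesic to each new target.

**Example 1.1** Let $Q$ be the open positive quadrant and $f(x)=-\ln x^{(1)}-\ln x^{(2)}$. In the coordinates $\xi^{(i)}=\ln x^{(i)}$ the metric is Euclidean. For $0<\beta<1$, let the targets alternate between
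$$\{x\in Q: x^{(2)}\le (x^{(1)})^\beta\}\quad\text{and}\quad\{x\in Q: x^{(2)}\ge1\},$$
and start at $\xi=(-R,0)$. Both targets contain $\xi=0$, so $L^*\le R$. The nearest-point rule makes alternating projections onto two lines at the angle $\omega=\arctan\beta$. As $T\to\infty$, its length tends to $R\cot(\omega/2)\ge 2R/\beta$.

We answer (Q) up to absolute constants, in the worst case over barriers.

| Model | Deterministic upper bound | The order is exact for |
|---|---|---|
| Online rules | $L\le 2n(1+\sqrt\nu)^2L^*$ | deterministic rules, $n\ge3$, $\nu\ge4$ |
| Short-step methods, $r$ fixed | $N\le O(\nu)L^*$ | randomized methods, $f=-\ln\det$ |
| The same, with nested targets and $x_0$ minimizing $f$ | $N\le O(\sqrt\nu)L^*$ | randomized methods, $Q$ a cube |

The first two lines are the main results. The rule of the first line is defined by an integral, and we make no claim about the cost of computing it. The method of the other two lines uses only $f'$ and $f''$ at the current point and one separating hyperplane per step.

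In a normed space, the problem of visiting convex sets online is the *convex body chasing* problem of Friedman and Linial [9]. A finite ratio in every dimension was first obtained in [6]. It was reduced to $O(n)$ in [2, 19], and Christianson [7] recently proved that this order is exact. These upper bounds use the convexity of the distance, which fails for $\sigma$ already on the half-line. Our lower bound shows that they do not extend to barrier metrics: even for $n=3$ the ratio can be arbitrarily large. Bounds with weak or no dependence on the dimension are known in normed spaces under additional assumptions, such as good conditioning [1] or packing and covering constraints with some slack [3].

The literature on warm starts, for example [10, 11, 20], estimates the work in terms of the perturbation of the data. We have not found there a comparison with the best route.

We use several known ideas. Averaging the maximizers of linear functions and integrating by parts is the Steiner point argument of [5, 19]. We construct a projective version of this point, which moves monotonically in the order of a cone. Passing to the conic hull goes back to Karmarkar [13]; for general barriers see [8, 16]. The analysis of the short-step method is a potential argument, akin to tracking by Bregman projections [3, 12] and to the amortization of interior-point steps over monotone updates [4].

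The rest of the paper has four parts. Section 2 collects the facts on barriers that we need and relates the Riemannian distance to the order of the conic hull of $Q$. Section 3 contains the lower bounds. In Sect. 4 we construct the online rule (Sect. 4.1) and the short-step method (Sect. 4.2). Section 5 treats sequences of conic problems, nested targets, and the Hilbert metric.

## 2 Self-Concordant Barriers and Conic Hulls

A convex $C^3$ function $f$ on an open convex set is *self-concordant* if it tends to $+\infty$ at every boundary point and $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$. It is a *$\nu$-self-concordant barrier*, $\nu\ge1$, if in addition
$$|\langle f'(x),h\rangle|\le\sqrt\nu\,\|h\|_x. \tag{2.1}$$
Inequality (2.1) is equivalent to concavity of $\exp(-f/\nu)$. All our domains are free of straight lines, so all Hessians are positive definite. We write $\|\cdot\|_x^*$ for the dual local norm and $|\cdot|$ for the Euclidean norm.

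The following facts are standard; see [15, Chap. 5] and [16].

**Proposition 2.1** *Let $f$ be self-concordant and $x,y\in\operatorname{dom}f$.*

(i) *For $r<1$ we have $W_r(x)\subset\operatorname{dom}f$. If $y\in W_r(x)$, then $\|h\|_y\le\|h\|_x/(1-r)$ for all $h$. For arbitrary $y$,*
$$\langle f'(y)-f'(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}.$$

(ii) *If $\lambda=\|f'(x)\|_x^*<1$, then $f$ attains its minimum. With $x_+=x-[f''(x)]^{-1}f'(x)$,*
$$f(x)-\min f\le\frac{\lambda^2}{2(1-\lambda)},\qquad \|f'(x_+)\|_{x_+}^*\le\Big(\frac{\lambda}{1-\lambda}\Big)^2.$$

(iii) *If $f$ is a $\nu$-self-concordant barrier, then $\langle f'(x),y-x\rangle\le\nu$.*

(iv) *Let $\Phi(x,\delta)$ be a $\nu$-self-concordant barrier with bounded domain, and let $\delta(x)$ minimize $\Phi(x,\cdot)$. Then $\Phi(x,\delta(x))$ is a $\nu$-self-concordant barrier for the projection of the domain. Its local norm is $\|h\|_x=\min_\eta\|(h,\eta)\|_{(x,\delta(x))}$.*

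Integrating (i) along a segment, and (2.1) along a curve, we get the known estimates [17, 18]
$$\sigma(x,y)\le\ln2\quad\text{for }y\in W_{1/2}(x),\qquad |f(x)-f(y)|\le\sqrt\nu\,\sigma(x,y)\quad\text{for }x,y\in Q. \tag{2.2}$$

For $x\in E$ put $\hat x=(x,1)\in E\times R$, and let
$$K=\operatorname{cl}\{\tau\hat x:\ x\in Q,\ \tau>0\}.$$
This is a pointed closed convex cone, and the set in braces is its interior. We write $y\preceq z$ if $z-y\in K$. We identify linear functions on $E\times R$ with affine functions on $E$ by $\langle s,\tau\hat x\rangle=\tau s(x)$. The nonzero elements of the dual cone $K^*$ are then the affine functions positive on $Q$.

For $a,b\in Q$ let
$$\varphi(a,b)=\sup_{\ell\in K^*\setminus\{0\}}\ln\frac{\ell(b)}{\ell(a)},\qquad d_H(a,b)=\varphi(a,b)+\varphi(b,a).$$
The function $\varphi$ is nonnegative and satisfies the triangle inequality, and $d_H$ is the Hilbert metric of $Q$. The first lemma lifts any route to a decreasing sequence in $K$.

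**Lemma 2.1** *We have $\varphi(a,b)\le\sigma(a,b)$. For a route $a_0,\dots,a_T$, put*
$$\bar a_t=\exp\Big(-\sum_{i=1}^t\varphi(a_{i-1},a_i)\Big)\hat a_t,\qquad H=\sum_{t=1}^Td_H(a_{t-1},a_t). \tag{2.3}$$
*Then*
$$\hat x_0=\bar a_0\succeq\bar a_1\succeq\dots\succeq\bar a_T\succeq e^{-H}\hat x_0. \tag{2.4}$$

*Proof* An affine function $\ell$ positive on $Q$ is positive on $W_r(x)$ for all $r<1$. Hence $|\langle\ell',h\rangle|\le\ell(x)\|h\|_x$, and $\ln\ell$ is 1-Lipschitz for $\sigma$. This proves the first claim.

Since $K^{**}=K$, the definition of $\varphi$ gives
$$e^{-\varphi(b,a)}\hat a\preceq\hat b\preceq e^{\varphi(a,b)}\hat a.$$
Therefore $e^{-d_H(a_{t-1},a_t)}\bar a_{t-1}\preceq\bar a_t\preceq\bar a_{t-1}$, and (2.4) follows. □

Conversely, the projection of a monotone sequence in $K$ has length controlled by its endpoints. Put
$$\kappa=(1+\sqrt\nu)^2,\qquad G(\tau\hat x)=f(x)-\kappa\ln\tau.$$

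**Lemma 2.2** *Let $y=\tau_0\hat a$ and $z=\tau_1\hat b$ be interior points of $K$ with $y\preceq z$. Then*
$$\sigma(a,b)\le G(y)-G(z). \tag{2.5}$$

*Proof* Let $x,p\in Q$, $h=p-x$, $\rho=\|h\|_x$ and $0<u<1$. By Proposition 2.1(iii) and (i),
$$\frac{\nu}{1-u}\ge\langle f'(x+uh),h\rangle\ge\langle f'(x),h\rangle+\frac{u\rho^2}{1+u\rho}\ge\langle f'(x),h\rangle+\rho-\frac1u.$$
Taking $u=1/(1+\sqrt\nu)$, we get $\|p-x\|_x+\langle f'(x),p-x\rangle\le\kappa$. By homogeneity and continuity,
$$\|\xi-\eta x\|_x+\langle f'(x),\xi-\eta x\rangle\le\kappa\eta,\qquad\forall(\xi,\eta)\in K. \tag{2.6}$$

Now take $(\xi,\eta)=z-y$ and write $y+u(z-y)=\tau(u)\hat x(u)$ for $0\le u\le1$. Then $\tau'=\eta$ and $x'=(\xi-\eta x)/\tau$. Dividing (2.6) by $\tau$, we obtain
$$\|x'(u)\|_{x(u)}\le-\frac{d}{du}G\big(y+u(z-y)\big).$$
Integration gives (2.5). □

We also need a self-concordant function on $\operatorname{int}K$. The construction is known [8, 16]. We include the computation to fix the constants and to compare the two local norms. Put
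$$F(\tau\hat x)=36\,[f(x)-4\nu\ln\tau],\qquad\vartheta=144\nu,$$
so that $F(\theta z)=F(z)-\vartheta\ln\theta$ for $\theta>0$. Local norms at points of $\operatorname{int}K$ refer to $F$.

**Lemma 2.3** *The function $F$ is self-concordant on $\operatorname{int}K$. If $z=\tau\hat x\in\operatorname{int}K$ and $\|v\|_z\le1$, then $z+v=\tau_+\hat x_+$ with $\tau_+>0$ and*
$$\|x_+-x\|_x\le\tfrac14\|v\|_z. \tag{2.7}$$

*Proof* Write an arbitrary direction as $v=\tau(h+\eta x,\eta)$. Then
$$\tfrac1{36}F(z+uv)=f\Big(x+\frac{uh}{1+u\eta}\Big)-4\nu\ln(1+u\eta)-4\nu\ln\tau.$$
Let $f_j=D^jf(x)[h,\dots,h]$, $p=\|h\|_x$, $q=2\sqrt\nu|\eta|$ and $m=\max\{p,q\}$. Using (2.1) and $\nu\ge1$, we find
$$\tfrac1{36}\|v\|_z^2=f_2-2\eta f_1+4\nu\eta^2\ge p^2-pq+q^2\ge\tfrac34m^2,$$
$$\tfrac1{36}|D^3F(z)[v,v,v]|=|f_3-6\eta f_2+6\eta^2f_1-8\nu\eta^3|\le2p^3+3p^2q+\tfrac32pq^2+q^3\le\tfrac{15}2m^3.$$
Since $270\le2\cdot27^{3/2}$, the differential inequality holds.

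Let $z$ tend to a boundary point of $K$. If $\tau$ has a positive limit, then $f(x)\to\infty$. Suppose that $\tau\to0$. The concave function $\exp(-f/\nu)$ has an affine majorant, so $\tau\exp(-f(x)/\nu)$ stays bounded. Thus $f(x)-\nu\ln\tau$ is bounded below, and again $F\to\infty$.

Finally, if $\|v\|_z\le1$, then $p\le\|v\|_z/\sqrt{27}$ and $|\eta|\le1/10$. Since $\tau_+=\tau(1+\eta)$ and $x_+=x+h/(1+\eta)$, we get (2.7). □

## 3 Lower Bounds for Online Methods

The bounds of this section apply to methods that know $f$ completely and have unlimited computing power.

### 3.1 Short-Step Methods

In parts (i) and (ii) below, the first target is the simplex of [17, Example 1.1] or its matrix analogue. This target can be reached by many shortcuts, and we close them one by one. Part (iii) adapts the classical construction with faces of a cube [9].

**Theorem 3.1** *Let $\nu\ge1$ be an integer. In each of the following cases, for every online short-step method of the indicated kind, there are nested targets $S_1\supseteq\dots\supseteq S_\nu$, given by linear equations, for which the stated inequality holds and $L^*$ is as large as desired.*

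(i) *Randomized methods for $f(X)=-\ln\det X$ on positive definite $\nu\times\nu$ matrices, started at the identity: $\mathbb EN\ge\frac12\nu L^*$.*

(ii) *Deterministic methods for $f(x)=-\sum_{i=1}^\nu\ln x^{(i)}$, started at $(1,\dots,1)$: $N\ge\frac12\nu L^*$.*

(iii) *Randomized methods for $f(x)=-\sum_{i=1}^\nu\ln(1-(x^{(i)})^2)$, started at the minimizer $0$: $\mathbb EN\ge\frac12\sqrt\nu L^*$.*

*Proof* All three barriers have parameter $\nu$. Fix $R\ge(11\nu)^2$. Let $y_0=x_0$, and let $y_t$ be the iterate at which $S_t$ is served. By (2.2),
$$N\ln2\ge\sum_t\sigma(y_{t-1},y_t).$$
We bound these distances below by Lemma 2.1. The same lemma shows that $L^*\to\infty$ as $R\to\infty$ in each construction. Note also that
$$\tfrac12\ell(y)\le\ell(x)\le\tfrac32\ell(y),\qquad\forall\ell\in K^*,\ x\in W_{1/2}(y). \tag{3.1}$$
In (i) and (iii) we use random targets, independent of the method. A fixed sequence is then obtained by averaging.

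(i) Let $e_1,\dots,e_\nu$ be a uniformly random orthonormal basis, and let
$$S_t=\{X\in Q:\ \operatorname{tr}X=\nu+R,\ Xe_i=e_i\text{ for }i<t\}.$$
All targets contain $I+Re_\nu e_\nu^T$, so $L^*\le\ln(1+R)$.

Let $V_t$ be the orthogonal complement of $e_1,\dots,e_{t-1}$. By (3.1), the compression of $y_t$ to $V_t$ has trace at least $2R/3$. In particular, $\sigma(y_0,y_1)\ge\ln\frac{2R}{3\nu}$. Also $e_t^Ty_{t+1}e_t\le2$ for $t<\nu$.

Given $e_1,\dots,e_{t-1}$ and $y_t$, the vector $e_t$ is uniform on the unit sphere of $V_t$. For a unit vector $p\in V_t$ and a standard Gaussian vector $\gamma$ in $V_t$,
$$\mathbb E\ln\langle p,e_t\rangle^2=\mathbb E\ln\langle p,\gamma\rangle^2-\mathbb E\ln|\gamma|^2\ge-1.28-\ln\nu.$$
Diagonalizing the compression and using concavity of the logarithm, we obtain for $1\le t<\nu$
$$\mathbb E\,\sigma(y_t,y_{t+1})\ge\mathbb E\ln\frac{e_t^Ty_te_t}{2}\ge\ln\frac R3-1.28-\ln\nu\ge\ln\frac{R}{11\nu}.$$
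Hence
$$\mathbb EN\ge\frac{\nu}{\ln2}\ln\frac R{11\nu}\ge\frac\nu2\ln(1+R).$$

(ii) Let $S_1=\{x\in Q:\sum_ix^{(i)}=\nu+R\}$. To get $S_{t+1}$, take the largest coordinate of $y_t$ among those not yet fixed, and fix it at $1$. By (3.1), this coordinate is at least $2R/(3\nu)$ at $y_t$ and at most $2$ at $y_{t+1}$. One coordinate is never fixed, so $L^*\le\ln(1+R)$. We conclude as in (i).

(iii) Let $\epsilon_1,\dots,\epsilon_\nu$ be independent uniform signs, $\ell_i(x)=1-\epsilon_ix^{(i)}$, and
$$S_t=\{x\in Q:\ \ell_i(x)=1/R\text{ for }i\le t\}.$$
The straight segment to $S_\nu$ gives $L^*\le\sqrt\nu\ln(2R)$. We have $\ell_t(y_t)\le2/R$, while $\ell_t(y_{t-1})\ge1$ with probability at least $\frac12$. Hence
$$\mathbb EN\ge\frac{\nu}{2\ln2}\ln\frac R2\ge\frac\nu2\ln(2R).\qquad□$$

### 3.2 Exact Visits

We now show that, for exact visits, the factor $\nu$ multiplies the loss due to the dimension. The Euclidean input is the following result.

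**Proposition 3.1** ([7, Theorem 1]) *There is an absolute constant $c>0$ with the following property. For $d\ge2$, and for every online rule that visits nonempty closed convex sets in Euclidean $R^d$, the supremum over finite sequences of the ratio of its length to the shortest length is at least $cd$.*

Call a finite sequence of nonempty closed convex subsets of the unit ball of $R^d$ *admissible* if it has a route from the origin of length at most $1$. The usual doubling argument gives a bounded form of the proposition.

**Corollary 3.1** *There is an absolute constant $c_0>0$ such that, for every $d\ge0$ and every deterministic online rule in $R^d$ started at $w_0=0$, the responses $w_j$ to some admissible sequence satisfy*
$$1+\sum_j|w_j-w_{j-1}|\ge c_0(d+3). \tag{3.2}$$

*Proof* For $d\le1$ it suffices that $c_0\le\frac14$. Let $d\ge2$, and suppose that the left-hand side of (3.2) never exceeds $A$.

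We define a rule for arbitrary sets $B_1,B_2,\dots$. Stay at the origin while the shortest length is zero. Afterwards, at time $t$, let $\varrho$ be the least integer power of two that is not smaller than the shortest length for $B_1,\dots,B_t$. Intersect these sets with the ball of radius $\varrho$ about the origin. Run on them the given rule, scaled by $\varrho$, and move to its last response.

All moves made with one value of $\varrho$, including the first, have total length at most $A\varrho$. Summing over $\varrho$, we see that the new rule has ratio at most $4A$. Thus $A\ge cd/4$, and $c_0=\min\{\frac14,\frac c{11}\}$ will do. □

Let $n=d+3\ge3$ and $\nu\ge4$. Put $k=\nu-3$ and $M=4k^2$. For $u\in R^2$ and $v\in R^{d+1}$, let $q(u)=1+M(|u|^2-1)$ and
$$\Phi(u,v,\delta)=-\ln(\delta-q(u))-\ln(\delta^2-|v|^2)-k\ln(2-\delta),$$
with domain $\max\{q(u),|v|\}<\delta<2$. The three terms are standard barriers with parameters $1$, $2$ and $k$. By Proposition 2.1(iv),
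$$f(u,v)=\min_\delta\Phi(u,v,\delta) \tag{3.3}$$
is a $\nu$-self-concordant barrier with domain $Q=\{(u,v):|u|^2<1+1/M,\ |v|<2\}$. By symmetry, its minimizer is the origin.

Moving $v$ is cheap when $u$ lies on the unit circle. For small $v$, it is about $k$ times more expensive when $u$ is slightly inside.

**Lemma 3.1** *Let $x=(u,v)\in Q$ and $h=(h_u,h_v)$.*

(a) *We always have $\|h\|_x\ge\max\{|h_u|,\frac13|h_v|\}$.*

(b) *If $|u|\le1-1/M$ and $|v|\le1/k$, then $\|h\|_x\ge\frac k{10}|h_v|$.*

(c) *If $|u|=1$, $|v|\le\frac12$ and $h_u=0$, then $\|h\|_x\le3|h_v|$.*

*Proof* Let $\delta=\delta(x)$. We use the formula for the norm in Proposition 2.1(iv). The eigenvalues of the Hessian of $-\ln(\delta^2-|v|^2)$ in $(v,\delta)$ lie between $2(\delta+|v|)^{-2}$ and $2(\delta-|v|)^{-2}$. Hence
$$\|h\|_x\ge\frac{|h_v|}{\sqrt2\,\delta}. \tag{3.4}$$
The first term of $\Phi$ contributes to $\|h\|_x^2$ at least $2M|h_u|^2/(\delta-q(u))\ge|h_u|^2$. Since $\delta<2$, this proves (a).

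In case (b) we have $q(u)<0$, and the optimality condition for $\delta$ gives
$$\frac k2\le\frac{k}{2-\delta}=\frac1{\delta-q(u)}+\frac1{\delta-|v|}+\frac1{\delta+|v|}\le\frac3{\delta-|v|}.$$
So $\delta\le7/k$, and (3.4) applies.

In case (c) we have $\delta>q(u)=1$. The choice $\eta=0$ gives $\|h\|_x^2\le8|h_v|^2$. □

**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. Let $n\ge3$ and $\nu\ge4$, let $f$ be the barrier (3.3), and let $x_0=0$. For every deterministic online rule there are sequences of compact convex targets on which $L$ is arbitrarily large and*
$$L\ge c_1\,n\nu\,L^*.$$

*Proof* Put $\chi=c_0n$. Fix $\epsilon\in(0,\frac1{10}]$ such that $k\epsilon\chi\le1/(2M)$.

(1) *The targets.* They come in rounds. A round begins with the rule at a point $(\bar u,0)$, where $|\bar u|\le1$. If $|\bar u|\le1-2/M$, we call the round *inner* and put $\ell(u)\equiv1$. Otherwise we call it *outer* and put
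$$\ell(u)=3-M\big(1-\langle\bar u/|\bar u|,u\rangle\big).$$
In both cases $\ell\le3$ on the unit disc, and $\ell(u)\ge\frac12$ whenever $|u-\bar u|\le1/(2M)$. Let $\ell_+=\max\{\ell,0\}$.

For a nonempty closed convex subset $B$ of the unit ball of $R^d$, define
$$S(B)=\big\{(u,v):\ |u|\le1,\ v=(\tau,\tau w),\ w\in B,\ \epsilon\ell_+(u)\le\tau\le3\epsilon\big\}.$$
This is a compact convex subset of $Q$, on which $|v|\le\frac12$. The round consists of the targets
$$S(\{0\}),\ S(B_1),\ \dots,\ S(B_m),\ \{(u,0):|u|\le1\}.$$

Write the response to $S(B_j)$ as $(u_j,v_j)$, where $v_j=(\tau_j,\tau_jw_j)$, $w_j\in B_j$, and $B_0=\{0\}$. If $\tau_j=0$, let $w_j$ be the point of $B_j$ nearest to the origin. With the earlier rounds fixed, the points $w_j$ define a deterministic online rule in $R^d$. We choose for it an admissible sequence $B_1,\dots,B_m$ satisfying (3.2).

(2) *The length of the rule.* We claim that its length in the round is at least
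$$k\epsilon\chi/30\quad\text{(inner round)},\qquad\epsilon\chi/9\quad\text{(outer round)}. \tag{3.5}$$
Take any piecewise $C^1$ curve in $Q$ from $(\bar u,0)$ through the responses, in their order. If it leaves the set
$$U=\{(u,v):\ |u-\bar u|\le1/(2M),\ |v|\le1/k\},$$
then by Lemma 3.1(a) its length is at least $1/(2M)\ge k\epsilon\chi$.

If it stays in $U$, then $\tau_j\ge\epsilon/2$ for $0\le j\le m$. Moreover,
$$\tau_j|w_j-w_{j-1}|\le|\tau_jw_j-\tau_{j-1}w_{j-1}|+|\tau_j-\tau_{j-1}|\le\sqrt2\,|v_j-v_{j-1}|.$$
So the $v$-component of the curve has Euclidean length at least
$$\frac\epsilon2+\frac{\epsilon}{2\sqrt2}\sum_j|w_j-w_{j-1}|\ge\frac{\epsilon\chi}3.$$
Now (3.5) follows from Lemma 3.1(b) in an inner round, and from Lemma 3.1(a) in an outer round.

(3) *A short route.* Fix $u^*$ on the unit circle. Go to $(u^*,0)$ before the first round. The cost $D$ of this move does not depend on $u^*$.

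In each round put $\tau=\epsilon\ell_+(u^*)$. Visit the points $(u^*,\tau,\tau w_j^*)$, where $w_0^*=0,w_1^*,\dots,w_m^*$ is a route of length at most $1$ for the sets $B_j$, and return to $(u^*,0)$. This visits all targets of the round. By Lemma 3.1(c), it costs at most
$$3(2+\sqrt2)\tau\le11\epsilon\,\ell_+(u^*).$$

Let now $u^*$ be uniformly distributed. The targets do not depend on it. The mean cost of an inner round is at most $11\epsilon$. In an outer round, $\ell(u^*)>0$ forces the angle $\theta\in[0,\pi]$ between $u^*$ and $\bar u$ to satisfy
$$2\theta^2/\pi^2\le1-\cos\theta<3/M.$$
This has probability at most $\sqrt{3/(2M)}\le2/(3k)$. So the mean cost of an outer round is at most $22\epsilon/k$.

Comparing with (3.5) and summing over the rounds, we get
$$L^*\le D+\frac{330}{k\chi}L.$$
By (3.5), $L$ tends to infinity with the number of rounds. Eventually, therefore, $L\ge k\chi L^*/660$. It remains to use $k\ge\nu/4$ and $\chi=c_0n$. □

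## 4 Riemannian Length of Online Trajectories

### 4.1 A Projective Steiner Point

In view of Lemma 2.2, we look for points $x_t\in S_t$ that lift to an increasing sequence in $K$ of moderate growth.

Let $\mathcal C$ be the family of compact convex subsets of $K$ that meet $\operatorname{int}K$. For $C\in\mathcal C$, let $h_C(s)=\max_{z\in C}\langle s,z\rangle$. This function is Lipschitz, and its gradient exists almost everywhere and belongs to $C$. On $K^*$ it is bounded below by a positive multiple of a norm. So, for a fixed Lebesgue measure $ds$, we can define
$$Y(C)=\int_{K^*}h_C'(s)\,e^{-h_C(s)}\,ds\ \in E\times R. \tag{4.1}$$

**Lemma 4.1** *Let $C,C'\in\mathcal C$.*

(i) *$Y(C)$ is a positive multiple of a point of $C$.*

(ii) *$Y(\theta C)=\theta^{-n}Y(C)$ for $\theta>0$.*

(iii) *If $C'\subseteq C-K$, then $Y(C')\succeq Y(C)$.*

*Proof* Since $K$ is pointed, $K^*$ has positive measure. Thus $Y(C)$ is a positive multiple of an average of points of $C$, which gives (i). For (ii), use $h_{\theta C}=\theta h_C$ and the substitution $s\mapsto s/\theta$ in dimension $n+1$.

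To prove (iii), let $\ell\in K^*$ and $\epsilon>0$. Since $C\subset K$, we have
$$0\le h_C(s+\epsilon\ell)-h_C(s)\le\epsilon h_C(\ell).$$
By dominated convergence and the inclusion $K^*+\epsilon\ell\subseteq K^*$,
$$\begin{aligned}\langle\ell,Y(C)\rangle&=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_{K^*}\big[e^{-h_C(s)}-e^{-h_C(s+\epsilon\ell)}\big]\,ds\\&=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_{K^*\setminus(K^*+\epsilon\ell)}e^{-h_C(s)}\,ds.\end{aligned} \tag{4.2}$$
If $C'\subseteq C-K$, then $h_{C'}\le h_C$ on $K^*$. The last expression in (4.2) then shows that $\langle\ell,Y(C')\rangle\ge\langle\ell,Y(C)\rangle$. This holds for every $\ell\in K^*$, as required. □

Let $P_t=\operatorname{cl}\{\tau\hat x:x\in S_t,\ \tau>0\}$. Our rule is
$$C_0=\{\hat x_0\},\qquad C_t=P_t\cap(C_{t-1}-K),\qquad Y(C_t)=\tau_t\hat x_t. \tag{4.3}$$

**Theorem 4.1** *For every $\nu$-self-concordant barrier on an $n$-dimensional domain $Q$ without straight lines, and every $x_0\in Q$, relations (4.3) define an online rule. For every route $a_0,\dots,a_T$, its length satisfies*
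$$L\le n(1+\sqrt\nu)^2\sum_{t=1}^Td_H(a_{t-1},a_t). \tag{4.4}$$
*In particular, $L\le2n(1+\sqrt\nu)^2L^*$.*

*Proof* Take a route, and let $\bar a_t$ and $H$ be given by (2.3). By induction, $C_t$ is a closed convex subset of the compact set $K\cap(\hat x_0-K)$. By (2.4) and induction, it contains the interior point $\bar a_t$. Hence $C_t\in\mathcal C$.

Put $y_t=Y(C_t)$. By Lemma 4.1(iii),
$$y_0\preceq y_1\preceq\dots\preceq y_T.$$
Since $y_0$ is a positive multiple of $\hat x_0$, all $y_t$ are interior points of $K$. Thus $x_t$ is well defined and lies in $Q$. By Lemma 4.1(i) we have $y_t\in P_t$, so $x_t\in Q\cap\operatorname{cl}S_t=S_t$.

By (2.4), $e^{-H}C_0\subseteq C_T-K$. Parts (iii) and (ii) of Lemma 4.1 give
$$y_T\preceq Y(e^{-H}C_0)=e^{nH}y_0.$$
Applying Lemma 2.2 to each link of the chain $y_0\preceq\dots\preceq y_T\preceq e^{nH}y_0$, we obtain
$$L\le G(y_0)-G(e^{nH}y_0)=\kappa nH.$$
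This is (4.4). The last claim follows from $d_H\le2\sigma$. □

**Remark 4.1** The rule (4.3) does not involve $f$. One and the same trajectory satisfies the bound for all self-concordant barriers of $Q$.

### 4.2 A Short-Step Method

The method keeps a point $z=\tau\hat x\in\operatorname{int}K$ and an affine function $s$, such that $z$ nearly minimizes $\langle s,\cdot\rangle+F$. Its iterate in $Q$ is $x$. It keeps no other record of past targets.

Fix $r\in(0,\frac12]$ and put $\alpha=r/5$. Start with $z=\hat x_0$ and $s=s_0=-F'(\hat x_0)$. On receiving $S_t$, repeat the following as long as $W_r(x)\cap S_t=\emptyset$.

1. Take any nonzero affine function $g$ with $g\le0$ on $S_t$ and $g\ge0$ on $W_r(x)$.
2. Replace $(s,z)$ by
$$s_+=s+\alpha\frac{g}{\|g\|_z^*},\qquad z_+=z-[F''(z)]^{-1}\big(s_++F'(z)\big). \tag{4.5}$$

The function $g$ exists by the separation theorem. The derivatives $F'(z)$ and $F''(z)$ are explicit in $\tau$, $x$, $f'(x)$ and $f''(x)$. We measure progress by
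$$\psi(s)=\inf_{y\in\operatorname{int}K}\{\langle s,y\rangle+F(y)\}.$$

**Lemma 4.2** *Throughout the process, $\|s+F'(z)\|_z^*\le\alpha$ and $s\in K^*$. Each step satisfies*
$$\|x_+-x\|_x\le\frac r{10},\qquad\psi(s_+)\ge\psi(s)+\frac{3r^2}{10}. \tag{4.6}$$

*Proof* The first inequality holds initially. If it holds before a step, then
$$\lambda=\|s_++F'(z)\|_z^*\le2\alpha\le\tfrac15.$$
By Proposition 2.1(ii),
$$\|s_++F'(z_+)\|_{z_+}^*\le(\tfrac52\alpha)^2\le\alpha.$$
In particular, $\psi(s)$ is always finite. This implies $s\in K^*$: if $\langle s,y\rangle<0$ for some $y\in\operatorname{int}K$, then $\langle s,\theta y\rangle+F(\theta y)\to-\infty$ as $\theta\to\infty$.

Since $\|z_+-z\|_z=\lambda$, the first inequality in (4.6) follows from (2.7).

By Lemma 2.3, every point $z+v$ with $\|v\|_z\le2r$ is a positive multiple of $\hat y$ for some $y\in W_r(x)$. Hence $\langle g,z+v\rangle\ge0$ for all such $v$, that is,
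$$\langle g,z\rangle\ge2r\|g\|_z^*.$$
Using Proposition 2.1(ii) once more, we get
$$\psi(s_+)\ge\langle s_+,z\rangle+F(z)-\frac{\lambda^2}{2(1-\lambda)}\ge\psi(s)+2r\alpha-\tfrac52\alpha^2=\psi(s)+\frac{3r^2}{10}.\qquad□$$

**Theorem 4.2** *For every $\nu$-self-concordant barrier on a domain $Q$ without straight lines, and every $x_0\in Q$, method (4.5) serves each target after finitely many steps. For every route $a_0,\dots,a_T$,*
$$N\le\frac{120}{r^2}\Big[f(a_T)-f(x_0)+4\nu\sum_{t=1}^T\varphi(a_{t-1},a_t)\Big]. \tag{4.7}$$
*In particular, $N\le600\,r^{-2}\nu L^*$.*

*Proof* Let $\bar a_t$ be given by (2.3). We claim that, while the method works on $S_t$,
$$\langle s,\bar a_t\rangle\le\vartheta. \tag{4.8}$$
Initially $\langle s_0,\bar a_0\rangle=\vartheta$, by logarithmic homogeneity of $F$. When a new target arrives, the left-hand side does not increase, because $s\in K^*$ and $\bar a_t\preceq\bar a_{t-1}$. It does not increase at a step either, because $g(a_t)\le0$. This proves (4.8).

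Let $N'$ be the number of steps made up to some moment of the work on $S_t$. Since $\psi(s_0)=\vartheta+F(\hat x_0)$, relations (4.6) and (4.8) give
$$\frac{3r^2}{10}N'\le\psi(s)-\psi(s_0)\le\langle s,\bar a_t\rangle+F(\bar a_t)-\psi(s_0)\le F(\bar a_t)-F(\hat x_0).$$
So the work on each target is finite, and for $t=T$ we get (4.7). By (2.2) and Lemma 2.1, the bracket in (4.7) is at most $5\nu\sum_t\sigma(a_{t-1},a_t)$. □

Together with Sect. 3, Theorems 4.1 and 4.2 answer (Q).

## 5 Applications

### 5.1 Sequences of Conic Problems

Let $S_t=Q\cap\Pi_t$, where $\Pi_t$ is given by linear equations and at most one linear inequality. Method (4.5) is then explicit. Compute the projection $p$ of $x$ onto $\Pi_t$ in the norm $\|\cdot\|_x$, which takes at most two linear systems. If $\|p-x\|_x\le r$, then $p\in Q$, so $p$ is an exact solution of the $t$-th problem. Otherwise
$$g(y)=\langle f''(x)(x-p),y-p\rangle$$
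is a suitable separating function.

Consider in particular the problems
$$\min\{\langle c_t,u\rangle:\ A_tu=b_t,\ u\in\mathcal K\},\qquad t=1,\dots,T,$$
over a fixed pointed closed convex cone $\mathcal K$ with nonempty interior. Assume that each problem and its dual are strictly feasible. Let $f$ be a $\nu$-self-concordant barrier for $\mathcal K\times\mathcal K^*$, and let $\epsilon_t>0$. The duality gap $\langle w,u\rangle$ is affine on the affine space
$$\{(u,w):\ A_tu=b_t,\ w\in c_t+\operatorname{Im}A_t^*\}.$$
Hence the strictly feasible pairs with gap at most $\epsilon_t$ form a target of the above kind. Theorem 4.2 with $r=\frac12$ gives the following.

**Corollary 5.1** *Under these assumptions, and from any interior starting point, strictly feasible primal-dual $\epsilon_t$-solutions of all $T$ problems can be found online by solving $O(T+\nu L^*)$ linear systems. Here $L^*$ is the infimum of the Riemannian lengths of all routes from the starting point through such solutions.*

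The changes in $(A_t,b_t,c_t)$ need not be small, and the solutions used in $L^*$ need not be well centered.

### 5.2 Nested Targets from the Analytic Center

Theorem 3.1(i) shows that nesting alone does not reduce the factor $\nu$. It does so if we start, as in [17], at the minimizer of $f$.

**Corollary 5.2** *If $x_0$ minimizes $f$ and $S_1\supseteq\dots\supseteq S_T$, then method (4.5) satisfies*
$$N\le\frac{120}{r^2}\Big[\inf_{S_T}f-f(x_0)\Big]\le\frac{120}{r^2}\sqrt\nu\,L^*.$$

*Proof* Since $f'(x_0)=0$, the affine function $s_0$ is the constant $\vartheta$. So, for any $a\in S_T$, inequality (4.8) holds with $\hat a$ in place of every $\bar a_t$. The rest of the proof of Theorem 4.2 gives the first bound. The second follows from (2.2), since here $L^*=\inf_{a\in S_T}\sigma(x_0,a)$. □

By Theorem 3.1(iii), the order $\sqrt\nu$ is exact. Thus the factor $\nu^{1/4}$, which suffices for one system of equations [17], has to be replaced by $\nu^{1/2}$ when the equations arrive one at a time.

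### 5.3 The Hilbert Metric

Every convex domain in $R^n$ without straight lines has an $n$-self-concordant barrier [14]. Applying (4.4) to this barrier and using $d_H\le2\sigma$, we obtain a statement in which no barrier appears.

**Corollary 5.3** *For every open convex set $Q\subset R^n$ without straight lines, the rule (4.3) satisfies*
$$\sum_{t=1}^Td_H(x_{t-1},x_t)\le2n(1+\sqrt n)^2\sum_{t=1}^Td_H(a_{t-1},a_t)$$
*for all sequences of targets and all routes.*

So convex sets can be chased with ratio $O(n^2)$ in every $n$-dimensional Hilbert geometry. We do not know whether this order is exact, nor whether Theorem 3.2 extends to randomized rules.
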